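# Policy Iteration in Logarithmically Many Rounds Using Cooperating Tasks, When Noise Can Be Quickly Undone

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised policy improvement (GPI) lets policies that are being learned for different rewards help one another. We ask how much this cooperation can accelerate policy iteration, which on its own may need a number of rounds proportional to the horizon $H$. We consider MDPs with $n$ states, bounded rewards and an action that stands still. The auxiliary tasks are fixed without knowledge of the dynamics.

Suppose that any outcome of an action can be turned into any other in $\Delta$ expected steps, and that policies are evaluated to inverse-polynomial precision. Then $\mathrm{poly}(n,H)$ tasks reduce the loss to any fixed fraction of $H$ in $O(\Delta^2\log(nH)+\log H)$ rounds. For deterministic dynamics and exact evaluation, the best worst-case number of rounds with $D$ tasks is $\Theta(1+\log H/\log\log D)$, provided $n\ge H^2$ and $\ln D\ge\ln^2 n$. For deterministic goal reaching on undirected graphs of bounded growth, polylogarithmically many random tasks and exact evaluations suffice in total. Finally, under adversarial evaluation errors and on large enough state spaces, $\Omega(\Delta)$ rounds are necessary for $\Delta\le H$.

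## 1 Introduction

A long-standing hope in reinforcement learning (RL) is that an agent can solve a hard problem sooner by working on many related problems at once. Barreto et al. (2018) gave this hope a concrete form. Their Algorithm 2 learns several tasks side by side, evaluates every policy on every task, and selects actions by generalised policy improvement (GPI). They remark that the policies can then "cooperate".

Their guarantees concern a single application of GPI to tasks that are already solved. They do not say whether cooperation helps an agent that starts with no solutions at all. There is reason for doubt, since GPI looks only one step ahead and has no operation for appending one skill to another.

In this paper we study the dynamic-programming counterpart of their algorithm, in which GPI also produces the next policy of each task. We show that cooperation can be exponentially faster than policy iteration, and we determine its limits.

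First, a fixed polynomial set of subgoal tasks makes GPI carry out divide and conquer. For every bounded reward, the number of rounds is logarithmic in the horizon $H$ and the number of states. This needs an action that stands still, accurate evaluations, and noise that can be undone in constant expected time. In deterministic navigation with bounded growth, a polylogarithmic number of random tasks is enough, so the total number of evaluations falls as well.

Second, we prove lower bounds. In deterministic MDPs no choice of $D$ tasks can beat about $\log H/\log\log D$ rounds, which matches our upper bound for quasi-polynomial and larger $D$. If noise takes order $H$ steps to undo and evaluation errors are adversarial, order $H$ rounds may remain necessary.

## 2 Background

### 2.1 Reinforcement learning

We consider a finite Markov decision process (MDP) with $n\ge2$ states, dynamics $p$, target reward $r(s,a)\in[0,1]$, discount $\gamma$, and horizon $H=1/(1-\gamma)\ge2$. Policies are deterministic and stationary. We write $V^\pi$ and $Q^\pi$ for their value functions, $V^*$ for the optimal value, and $\mathcal T$ for the Bellman optimality operator. A subscript indicates that another reward replaces $r$. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon H$ at every state.

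Every state has an action $\circ$ that stands still, with $r(s,\circ)=0$. The other actions are called *ordinary*. The action $\circ$ can be added to any MDP without changing $V^*$. Replacing it by an ordinary action in the final policy cannot lower that policy's value.

Let $d(x,y)$ be the least expected number of steps needed to reach $y$ from $x$. The *recovery time* is

$$\Delta=\max\{d(x,y):\ p(x|s,a)>0\text{ and }p(y|s,a)>0\text{ for some }s,a\}.$$

Every deterministic MDP has $\Delta=0$, even if its actions are irreversible. In any maze where a move slips to some neighbouring cell with probability $\eta<1/2$, we have $\Delta\le2/(1-2\eta)$.

### 2.2 Cooperative policy iteration

A *task* is a reward function on the same dynamics.

> **Algorithm 1: Cooperative policy iteration**
>
> **Require:** tasks $r_1=r,r_2,\dots,r_D$ and a number of rounds $R$
>
> 1. Set $\pi_i^0\equiv\circ$ for all $i$.
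> 2. For $t=0,\dots,R-1$:
>    - For all $i,j$, compute $\tilde Q_j^{\pi_i^t}$ with $\|\tilde Q_j^{\pi_i^t}-Q_j^{\pi_i^t}\|_\infty\le\tau$.
>    - For all $j,s$, choose $\pi_j^{t+1}(s)\in\arg\max_a\max_i\tilde Q_j^{\pi_i^t}(s,a)$.
> 3. Return $\pi_1^R$.

The tasks may depend on $r$, but they are chosen before $p$ is known and never change. In particular, a solution cannot be computed in advance and encoded as a task. For $D=1$ and $\tau=0$ this is Howard's policy iteration, which is $\varepsilon$-optimal after $\lceil H\ln(1/\varepsilon)\rceil$ rounds.

## 3 Turning cooperation into divide and conquer

Given $g:\mathcal S\to[0,H]$, the *subgoal task* $g$ pays $r(s,a)$ for ordinary actions and $g(s)/H$ for $\circ$. Standing still forever at $s$ is therefore worth $g(s)$, and $g=0$ is the target. These are subgoals with stopping values in the sense of Sutton et al. (1999, 2023). They are linear in $n+1$ reward features, so one set of successor features per policy evaluates it on all of them.

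### 3.1 Guarantees on the number of rounds

**Theorem 1.** *Let $\varepsilon\in(0,1]$, let $k\ge2$ be an integer, and put $J=\lceil\log_k(H\ln(5/\varepsilon))\rceil$. Use all subgoal tasks that have at most $k$ nonzero values, each a multiple of $\varepsilon/(5J)$. There are at most $(n+5nHJ/\varepsilon)^k$ of them. In every MDP with finite recovery time $\Delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after*

$$R=t_0+J+1$$

*rounds, provided $\tau\le\varepsilon/(10HR)$. Here $t_0=1$ if $\Delta=0$, and otherwise*

$$t_0=O\!\left(\Delta^2\varepsilon^{-2}\ln(5/\varepsilon)\ln(nH)\right).$$

All proofs are in the supplementary material. With $k=2$, the number of tasks is polynomial. They do not depend on $\Delta$, and ties may be broken arbitrarily.

To see the mechanism, read a stopping value $\lambda$ at a state $m$ as a guess that $m$ is worth more than $\lambda$. Suppose one policy travels well from $x$ to $m$ and stops, while another travels well from $m$ to $y$ and stops. Some task has subgoals at both $m$ and $y$, with the guess at $m$ just below what the second policy achieves.

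On that task, GPI does at least as well as the first policy from $x$. It also refuses to stop at $m$, because the second policy offers more. The new policy never collects the guessed value, so it performs equally well once the guess is removed. One round has doubled the length of the available skills.

With stochastic dynamics, an optimal trajectory need not pass through any fixed midpoint. We show that, when noise can be undone, the agent can be steered through fixed waypoints at little cost, whatever the reward.

The extra tasks alone do not explain the speed-up. Consider a corridor $x_0,\dots,x_L$ with $L=\lfloor H\rfloor$. Its only ordinary action moves right, and at $x_L$ it loops and pays 1. Run exact policy iteration separately on the tasks of Theorem 1, resolving ties in favour of $\circ$.

By induction, after $t$ rounds a policy moves only at states lying at most $t$ steps before $x_L$ or one of its subgoals. While $(k+1)(t+1)<L$, every policy therefore stands still somewhere in $x_1,\dots,x_L$. Even a final GPI step then earns nothing from $x_0$, although $V^*(x_0)\ge H/4$. GPI must be used *during* learning.

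### 3.2 Reducing the number of tasks

Theorem 1 shortens the sequence of rounds at the price of many parallel evaluations. In navigation we can reduce the total number of evaluations too, because one task can test many guesses in distant places.

Suppose the ordinary actions move deterministically along the edges of a connected undirected graph. The graph has *growth* $K\ge2$ if its balls satisfy $|B(x,2\rho)|\le K|B(x,\rho)|$ for all $x$ and all $\rho>0$. In this subsection only, the target pays 1 for standing still at a goal $z$ and nothing otherwise.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\tau=0$. One can sample $D=(2\ln n/\varepsilon)^{O(\ln K)}$ tasks, without knowing the edges, so that the following holds for each graph of growth $K$ with probability at least $1-3/n^2$. After $\lceil\log_{4/3}n\rceil+2$ rounds, the returned policy reaches $z$ from every $x$ in at most $(1+\varepsilon)d(x,z)$ steps and stays there.*

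For fixed $K$ and $\varepsilon$, the total number $D^2R$ of evaluations is polylogarithmic in $n$. On a square grid, Howard's algorithm with the same initial policy and ties resolved in favour of $\circ$ needs order $\sqrt n$ evaluations. The comparison is asymptotic, and we have not optimised the exponent.

## 4 Limits of cooperation

### 4.1 The return on additional tasks

Subgoal tasks are a very special choice. The next result covers all choices, including dense rewards of arbitrary size and sign.

**Theorem 3.** *Suppose $n\ge H^2$ and there are at least two ordinary actions. Let the target pay 1 for ordinary actions at one state $z$ and nothing otherwise. Fix any real-valued tasks $r_2,\dots,r_D$, let $\tau=0$, and break ties by a fixed order. For every $\varepsilon<1/4$ there are deterministic dynamics on which Algorithm 1 needs at least*

$$\left\lfloor\frac{\ln(H/2)}{\ln(2+\log_2D)}\right\rfloor$$

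*rounds to return an $\varepsilon$-optimal policy.*

Fix $\varepsilon<1/4$ and such an action set. Let $R^*(n,H,D)$ be the least $R$ such that, for every target, some set of at most $D$ tasks makes $R$ exact rounds sufficient on all deterministic dynamics.

**Corollary 1.** *Let $H\to\infty$ with $n\ge H^2$ and $\ln D\ge\ln^2n$. Then*

$$R^*(n,H,D)=\Theta\!\left(1+\frac{\ln H}{\ln\ln D}\right).$$

*If also $\ln\ln n=o(\ln\ln D)$ and $\ln\ln D=o(\ln H)$, then $R^*=(1+o(1))\ln H/\ln\ln D$.*

In the latter range, subgoal tasks are optimal even in the leading constant. When $n$ and $D$ are polynomial in $H$ and $D\ge n^4$, our bounds differ by a factor $O(\log\log H)$.

### 4.2 Noise that is slow to undo

An *evaluation algorithm* is any deterministic procedure that knows $r$ but not $p$ and works as follows. In each round it names up to $D^2$ pairs, each consisting of a policy and a reward in $[0,1]$. It receives their action-value functions to within $\tau$, and may choose later pairs using earlier answers. Finally it outputs a policy. Algorithm 1 with rewards in $[0,1]$ and fixed tie-breaking is an example.

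**Theorem 4.** *Let $17\le\Delta\le H$, $\tau\in(0,1]$ and $D\ge1$. There are state and action sets of size $O(H^5\tau^{-2}\ln(DH))$ and a target with the following property. For every evaluation algorithm using fewer than $\lfloor(\Delta-1)/8\rfloor-1$ rounds, some dynamics with recovery time at most $\Delta$ and some $\tau$-accurate answers make its output lose at least $H/4$ at one state.*

Polynomial dependence on $\Delta$ is therefore unavoidable in Theorem 1. At $\Delta=H$ and fixed accuracy, the worst-case gain over policy iteration is at most a constant factor. The theorem uses adversarial errors and makes no claim about exact evaluation.

## 5 Related work

GPI is due to Barreto et al. (2017) and is related to policy switching (Chang et al., 2004). Later work studies which finished policies to store for transfer (Alver and Precup, 2022; Alegre et al., 2022, 2025). Xu et al. (2024) show that sharing policies among diverse tasks helps exploration. We know of no earlier bound showing that repeated GPI on fixed tasks reduces the horizon dependence of policy iteration.

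The closest idea is the option-option model iteration of Silver and Ciosek (2012), which solves several subgoals together by composing option models. They prove convergence and demonstrate large savings with hand-chosen subgoals. Divide-and-conquer updates for goal reaching use the triangle inequality directly (Kaelbling, 1993; Jurgenson et al., 2020). Park et al. (2025) obtain logarithmically many such recursions under deterministic dynamics.

Fast parallel solution of deterministic MDPs is classical, while the general problem is P-complete (Papadimitriou and Tsitsiklis, 1987). What is new here is that policy evaluation and GPI achieve logarithmic depth without a composition operator, that they do so under recoverable noise, and that their optimal rate can be identified. Howard's algorithm can also take exponentially many steps in $n$ when $H$ is very large (Fearnley, 2010; Zhong and Ye, 2026). Theorem 1 does not give polynomial total time there, since its number of tasks grows with $H$.

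Several proof ideas are borrowed. Guessing and later verifying intermediate values resembles the pebble game of Dymond and Tompa (1985). Our waypoint argument adapts Talagrand's (1995) exponential inequality, in the sequential spirit of Etesami et al. (2020). Random landmarks and ranks appear in Ullman and Yannakakis (1991) and Cohen (1997). Revealing one hidden layer per round is a standard way to bound adaptivity (Balkanski and Singer, 2018).

## 6 Conclusion

Given suitable fixed tasks and a way to stand still, GPI concatenates skills. When noise can be undone quickly, this reduces the number of improvement rounds from linear to logarithmic. For deterministic dynamics and sufficiently many tasks, we determined the optimal number of rounds.

We have not closed the gap between $\Delta$ and $\Delta^2$. It also remains open whether the saving in total evaluations extends beyond navigation, and how much of the speed-up survives when values are learned from trajectories.

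---

# Supplementary Material

## A Proofs of the theoretical results

We use two facts from Hoeffding (1963).

- If $X$ takes values in an interval of length $c$, then $\mathrm E e^{b(X-\mathrm EX)}\le e^{b^2c^2/8}$.
- An average of $W$ values in $[0,1]$, sampled independently or without replacement, deviates from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2W}$.

### A.1 The upper bound

Put $\sigma=2\tau H$. For a task $g$, let $U_g^t(s)=\max_iV_g^{\pi_i^t}(s)$ be the best value available in round $t$. We begin with a form of the GPI theorem of Barreto et al. (2017).

**Lemma 1.** *For every task $j$ in Algorithm 1,*

$$V_j^{\pi_j^{t+1}}(s)\ge\max_i\max_aQ_j^{\pi_i^t}(s,a)-\sigma.$$

*Consequently,*

$$V_j^{\pi_j^{t+1}}\ge U_j^t-\sigma,\qquad V_j^{\pi_j^t}\ge\mathcal T_j^{\,t}V_j^{\pi_j^0}-t\sigma.\tag{1}$$

*Proof.* Let $\bar V(s)$ be the double maximum and let $\pi=\pi_j^{t+1}$. Since $V_j^{\pi_i^t}\le\bar V$ for all $i$,

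$$r_j(s,\pi(s))+\gamma\,\mathrm E[\bar V(S')\mid s,\pi(s)]\ge\max_iQ_j^{\pi_i^t}(s,\pi(s))\ge\bar V(s)-2\tau.$$

Iterating gives $V_j^\pi\ge\bar V-2\tau H$. The consequences follow from $\bar V\ge U_j^t$ and $\bar V\ge\mathcal T_jV_j^{\pi_j^t}$. ∎

**Lemma 2 (Concatenation).** *Let $x_0,\dots,x_k$ be states, not necessarily distinct. Let $g_i=\lambda_i\mathbf 1_{x_i}$ with $\lambda_i\in[0,H]$ for $1\le i\le k$, and suppose $G=\max_ig_i$ is one of the tasks. If*

$$U^t_{g_{i+1}}(x_i)>\lambda_i+\sigma\quad\text{whenever }1\le i<k\text{ and }\lambda_i>0,$$

*then $U_{g_k}^{t+1}(x_0)\ge U_{g_1}^t(x_0)-\sigma$.*

*Proof.* Let $\pi$ be the policy of task $G$ in round $t+1$. The rewards of $G$ dominate those of every $g_i$, so (1) gives $V_G^\pi\ge U_{g_i}^t-\sigma$ for every $i$.

Suppose $G(y)\ne g_k(y)$. Then $y=x_i$ and $G(y)=\lambda_i>0$ for some $i<k$, so $V_G^\pi(y)>G(y)$. A policy that stands still at $y$ has value exactly $G(y)$ there, so $\pi(y)\ne\circ$. Thus $\pi$ never takes an action on which the rewards of $G$ and $g_k$ differ, and $V_{g_k}^\pi=V_G^\pi$. ∎

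**Lemma 3 (Waypoints).** *Let $1\le\Delta<\infty$, $\alpha\in(0,1]$ and $\ell=\lceil8\Delta^2\alpha^{-2}\ln(nH)\rceil$. For every $x$ there is a state $y$ such that, for all $t\ge2\ell$ and all $g=\lambda\mathbf 1_y$ with $0\le\lambda\le V^*(y)$,*

$$(\mathcal T_g^{\,t}g)(x)\ge V^*(x)-\gamma^\ell\big(V^*(y)-\lambda\big)-\alpha\ell.\tag{2}$$

*Proof.* Put $\theta=\alpha/\Delta$. We construct a history-dependent strategy that follows an optimal policy $\pi^*$, apart from occasional detours.

*Detours.* Let $w,w'$ be possible outcomes of the same action, and let $h=d(\cdot,w')$. At each state other than $w'$ where $h$ is finite, the Bellman equation provides an action that lowers $h$ by 1 in expectation. A detour from $w$ uses these actions until it reaches $w'$. Its duration $T$ satisfies $\mathrm ET\le h(w)\le\Delta$.

By the triangle inequality, $h$ varies by at most $\Delta$ over the outcomes of any action. For $b=\theta/\Delta$ we have $-b+b^2\Delta^2/8\le-b/2$. Hence $\exp(bh(S_t)+bt/2)$ is a supermartingale until time $T$, and

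$$\mathrm Ee^{\theta T/(2\Delta)}\le e^{bh(w)}\le e^\theta.\tag{3}$$

Also $\mathrm E[\gamma^TV^*(w')]\ge V^*(w')-\Delta$, because $(1-\gamma^T)H\le T$. Rewards are nonnegative, so $V^*(w)\ge V^*(w')-\Delta$. The same holds with $w$ and $w'$ exchanged. Therefore

$$\mathrm E[\gamma^TV^*(w')]\ge V^*(w)-2\Delta.\tag{4}$$

*The strategy.* Let $y$ be the most likely state after $\ell$ steps of $\pi^*$ from $x$. Let $f_i(w)$ be the probability that $\pi^*$ is at $y$ after $\ell-i$ steps from $w$. Then $f_0(x)\ge1/n$.

Start at $X_0=x$. In stage $i=0,\dots,\ell-1$, take the action $\pi^*(X_i)$ and observe its outcome $Z$. Let $Z^*$ maximise $f_{i+1}$ over the possible outcomes. If $f_{i+1}(Z)\ge e^{-\theta}f_{i+1}(Z^*)$, set $X_{i+1}=Z$. Otherwise take a detour to $X_{i+1}=Z^*$. By induction $f_i(X_i)>0$, so $X_\ell=y$.

*Counting detours.* Let $C_i$ indicate a detour in stage $i$, and put

$$u=\max\{f_{i+1}(Z),\,e^{-\theta}f_{i+1}(Z^*)\}.$$

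Then $e^{\theta C_i}/f_{i+1}(X_{i+1})=1/u$. Condition on the history before stage $i$. The variable $\ln u$ lies in an interval of length $\theta$, so $\mathrm E[u]\,\mathrm E[1/u]\le e^{\theta^2/4}$. Since $\mathrm Eu\ge f_i(X_i)$,

$$\mathrm E\left[\frac{e^{\theta C_i}}{f_{i+1}(X_{i+1})}\right]\le\frac{e^{\theta^2/4}}{f_i(X_i)}.$$

By (3), this remains true if $e^{\theta C_i}$ is replaced by $e^{\theta T_i/(2\Delta)}$, where $T_i$ is the detour time in stage $i$. Put $N=\sum_iC_i$ and $Y=\sum_iT_i$. Iterating over the stages gives

$$\mathrm Ee^{\theta N}\le ne^{\theta^2\ell/4},\qquad\mathrm Ee^{\theta Y/(2\Delta)}\le ne^{\theta^2\ell/4}.$$

Jensen's and Markov's inequalities now yield

$$2\Delta\,\mathrm EN\le\frac{2\Delta^2\ln n}{\alpha}+\frac{\alpha\ell}2\le\frac{3\alpha\ell}4,\qquad\Pr(Y>\ell)\le ne^{-\alpha\ell/(4\Delta^2)}\le\frac1H.$$

*Value.* Consider the discounted reward collected so far plus the discounted optimal value of the current state. A step of $\pi^*$ preserves its expectation. By (4), a detour lowers its expectation by at most $2\Delta$. The strategy finishes at $y$ at time $\ell+Y\ge\ell$. If it then stands still, its expected return on task $g$ is at least

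$$V^*(x)-2\Delta\,\mathrm EN-\gamma^\ell(V^*(y)-\lambda).$$

Truncate the strategy at time $t\ge2\ell$, with terminal payoff $g$. This changes nothing when $Y\le\ell$, so it loses at most $H\Pr(Y>\ell)\le1\le\alpha\ell/4$. Finally, $(\mathcal T_g^{\,t}g)(x)$ is the best value of any such truncated strategy. ∎

**Theorem 1 (restated).** *With the $k$-sparse subgoal tasks and $\tau\le\varepsilon/(10HR)$, Algorithm 1 is $\varepsilon$-optimal after $R=t_0+J+1$ rounds.*

*Proof.* Put $\alpha=\varepsilon/5$, $\delta=\alpha/J$ and $\Lambda=\delta\mathbb Z\cap[0,H]$. The assumption on $\tau$ says that $R\sigma\le\alpha$.

If $\Delta=0$, put $\ell=t_0=1$. Then (2) holds for $t=1$, with $y$ the successor of $x$ under $\pi^*$. Otherwise $\Delta\ge1$. Take $\ell$ from Lemma 3 and put $t_0=\lceil2\ell\ln(1/\alpha)\rceil\ge2\ell$.

If $\ell>H$, then (1) already bounds the final loss by $\gamma^RH+R\sigma\le\alpha H+\alpha$. So assume $\ell\le H$.

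Call $(x,y)$ a *$(t,\beta,E)$-link* if, for every $\lambda\in\Lambda$ with $\lambda\le V^*(y)$,

$$V^*(x)-U^t_{\lambda\mathbf 1_y}(x)\le\beta\big(V^*(y)-\lambda\big)+(1-\beta)E.$$

The initial policy has value $g$ on task $g$. Also $1-\gamma^\ell\ge\max\{1/H,\ \ell/(2H)\}$. By (1) and (2), every state therefore starts a $(t_0,\gamma^\ell,E_0)$-link, where

$$E_0=2\alpha H+t_0\sigma H.$$

Suppose every state starts a $(t,\beta,E)$-link, with $\beta\le\gamma$ and $E\ge0$. We claim that every state starts a $(t+1,\beta^k,E')$-link, where $E'=E+(\sigma+\delta)H$.

From $x_0$, follow $k$ links to obtain $x_1,\dots,x_k$. Fix $\lambda_k\in\Lambda$ with $\lambda_k\le V^*(x_k)$. We write $b_i=V^*(x_i)-\lambda_i$. For $i=k-1,\dots,0$, define

$$v_i=V^*(x_i)-\beta b_{i+1}-(1-\beta)E.$$

For $i\ge1$, let $\lambda_i$ be the largest element of $\Lambda$ strictly below $v_i-\sigma$, or 0 if there is none. Inductively $\lambda_i\le V^*(x_i)$ and $\lambda_i\ge v_i-\sigma-\delta$. Since $1-\beta\ge1/H$,

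$$0\le b_i\le\beta b_{i+1}+(1-\beta)E'.$$

The links give $U^t_{\lambda_{i+1}\mathbf 1_{x_{i+1}}}(x_i)\ge v_i$. The function $\max_i\lambda_i\mathbf 1_{x_i}$ is one of our tasks, so Lemma 2 applies and gives

$$V^*(x_0)-U^{t+1}_{\lambda_k\mathbf 1_{x_k}}(x_0)\le\beta b_1+(1-\beta)E'\le\beta^kb_k+(1-\beta^k)E'.$$

This proves the claim.

After $J$ applications, the factor $\beta$ is $\gamma^{\ell k^J}\le\alpha$. Taking $\lambda=0$, which is the target task, gives

$$V^*-U_0^{t_0+J}\le\alpha H+E_0+J(\sigma+\delta)H=4\alpha H+(t_0+J)\sigma H.$$

One more round transfers this guarantee to the target's own policy, at a cost of $\sigma$. The total loss is at most $4\alpha H+R\sigma H\le\varepsilon H$. ∎

### A.2 Few tasks for navigation

**Theorem 2 (restated).** *On a graph of growth $K$, $(2\ln n/\varepsilon)^{O(\ln K)}$ random tasks and $\lceil\log_{4/3}n\rceil+2$ exact rounds give $(1+\varepsilon)$-shortest paths to $z$, with probability at least $1-3/n^2$.*

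*Proof.* We describe a task by $c:\mathcal S\to[0,\infty]$. Standing still at $y$ pays $\gamma^{c(y)}$, and moving pays nothing. The target has $c(z)=0$ and $c=\infty$ elsewhere.

A policy that makes $T$ moves and then stands still at $y$ has value $H\gamma^{T+c(y)}$. Call $T+c(y)$ its *cost*, and give infinite cost to a policy that never stops. By Lemma 1, the new policy of a task costs no more on that task than any policy of the preceding round, from every state.

*Sampling.* Put

$$t_*=\lceil\log_{4/3}n\rceil,\quad\alpha=\frac{\varepsilon}{12t_*},\quad F=4K^{1+\lceil\log_2(4/\alpha)\rceil}\ln n,\quad M=1+\lceil12F\rceil.$$

Let $\mathcal C$ consist of 0 and the powers of $1+\alpha/2$ in $[1,3n]$. Give $z$ rank 0, and give the other states independent uniform ranks in $[0,1]$.

Given the ranks, sample the auxiliary tasks independently as follows. Choose $i$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$. Activate each state of rank at most $2^{-i}$ independently with probability $1/M$. Give active states independent uniform costs from $\mathcal C$, and give all other states infinite cost.

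There are at most $n^2$ distinct balls. With probability at least $1-2/n^2$, every ball $B$ satisfies both of the following:

1. It contains a state of rank at most $4\ln n/|B|$.
2. It contains at most $M$ states of rank at most $2F/|B|$.

Indeed, each property fails for a given ball with probability at most $n^{-4}$. For the second we use the Chernoff bound $\Pr(X\ge a)\le2^{-a}$ for binomial $X$ and $a\ge6\mathrm EX$. Fix ranks with both properties.

*Midpoints.* Call $y$ *$\rho$-marked* if its rank is at most $4K\ln n/|B(y,\rho)|$. It is then also marked at every smaller radius. Each ball $B(x,\rho)$ contains a $\rho$-marked state, by property 1 and because $|B(y,\rho)|\le K|B(x,\rho)|$ for $y\in B(x,\rho)$.

Call a pair $(x,y)$ at distance $d\ge1$ *admissible* if $y$ is $\alpha d$-marked. Every pair $(x,z)$ with $x\ne z$ is admissible. The *level* of the pair is the least $t\ge0$ with $d\le(4/3)^t$. Put $s_t=(1+3\alpha)^t$, so that $s_t\le1+\varepsilon\le2$ for $t\le t_*$.

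For an admissible pair with $d\ge2$, take the state at distance $\lfloor d/2\rfloor$ from $x$ on a shortest path to $y$. Choose an $\alpha d$-marked state $m$ within distance $\alpha d$ of it. Then $m\notin\{x,y\}$ and

$$\max\{d(x,m),d(m,y)\}\le3d/4,\qquad d(x,m)+d(m,y)\le(1+2\alpha)d.$$

Both $(x,m)$ and $(m,y)$ are admissible pairs of lower level.

Say that a task *serves* an admissible pair $(x,y)$ of level $t$ if:

- $c(y)=0$;
- when $d\ge2$, $c(m)$ is the least element of $\mathcal C$ strictly above $s_{t-1}d(m,y)$;
- $c=\infty$ on the rest of $B(x,3d)$.

Note that $c(m)\le s_{t-1}d(m,y)+\alpha d$.

The balls of radius $4d$ about $y$ and $m$ contain $B(x,3d)$. By the growth bound, both states therefore have rank at most $F/|B(x,3d)|$. Some threshold $2^{-i}\le2F/|B(x,3d)|$ admits both. By property 2, it admits at most $M$ states of $B(x,3d)$. As $(1-1/M)^M\ge1/4$, a sampled task serves the pair with probability at least

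$$q=\frac1{4(2+\log_2n)M^2|\mathcal C|^2}.$$

Thus $\lceil4\ln n/q\rceil=(2\ln n/\varepsilon)^{O(\ln K)}$ tasks serve every admissible pair, except with probability $n^{-2}$.

*Induction.* Consider a task serving a pair $(x,y)$ of level $t$. We claim that, in every round after $t$, its policy walks from $x$ to $y$ in at most $s_td$ steps and stays there.

For $d=1$, the initial policy has cost 0 at $y$. By Lemma 1, the cost from $x$ is at most 1 from round 1 onward. The only state of finite cost that close to $x$ is $y$.

For $d\ge2$, the preceding round contains suitable policies for $(x,m)$ and $(m,y)$. The new policy has cost at most $s_{t-1}d(m,y)<c(m)$ from $m$, so it does not stand still there. Its cost from $x$ is at most

$$s_{t-1}d(x,m)+c(m)\le s_{t-1}(1+2\alpha)d+\alpha d\le s_td\le3d.$$

It therefore stops at a state of finite cost in $B(x,3d)$, which must be $y$. This proves the claim.

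Round $t_*+1$ thus contains a suitable policy for every pair $(x,z)$. One more round gives the target's policy cost at most $(1+\varepsilon)d(x,z)$ from every $x$. ∎

### A.3 The deterministic lower bound

We specify the transitions gradually. A *wiring* assigns successors to some state-action pairs. It always includes the loops of $\circ$ and an absorbing state $\bot\ne z$. A *completion* assigns all remaining transitions.

Call a quantity *determined* if it is the same in every completion. Call $x$ *$t$-settled* if, for all $i$ and all $u\le t$, the state-action trajectory of $\pi_i^u$ from $x$ is determined and uses only wired transitions. Every state is $(-1)$-settled. Extending the wiring preserves these properties.

**Lemma 4.** *Suppose every ordinary action at $x$ is wired to $x$ itself or to a $t$-settled state. Then $x$ is $t$-settled, and all actions $\pi_i^u(x)$ with $u\le t+1$ are determined.*

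*Proof.* The actions in round 0 are determined. Suppose the actions at $x$ in round $u\le t$ are determined. Then so are all trajectories that take one arbitrary action at $x$ and afterwards follow some $\pi_i^u$. These trajectories use only wired transitions. They determine all values $Q_j^{\pi_i^u}(x,\cdot)$, and hence the actions at $x$ in round $u+1$. ∎

In particular, $\bot$ is $t$-settled for every $t$.

**Theorem 3 (restated).** *For any $D$ tasks and $n\ge H^2$, some deterministic dynamics force at least $\lfloor\ln(H/2)/\ln(2+\log_2D)\rfloor$ rounds.*

*Proof.* Put $q=\lfloor\log_2D\rfloor+1$, so that $2^q>D$.

A *gadget* is a set of states with a designated entrance. Each of its ordinary actions either leads within the set, leads to $\bot$, or is unwired. The unwired actions are its *exits*. Its ordinary transitions must form no cycle. A *$t$-barrier* is a gadget with a $t$-settled entrance.

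We show that any $N_t$ states other than $z$ and $\bot$ can be wired into a $t$-barrier that has a path of $L_t$ transitions from its entrance through an exit, where

$$N_t=\tfrac32(2q+1)^{t+1}-\tfrac12,\qquad L_t=2(q+1)^{t+1}-1.$$

For $t=-1$, use one state whose ordinary actions are all exits.

For the inductive step, take $2q+1$ disjoint $t$-barriers and $q$ further states $y_1,\dots,y_q$. Assign a left and a right barrier to each $y_m$. Wire the first ordinary action at $y_m$ to the left entrance, and its other ordinary actions to the right entrance. Call the entrance of the remaining barrier $y_{q+1}$.

By Lemma 4, the actions $\pi_i^{t+1}(y_m)$ for $m\le q$ are already determined. Each of the $D$ policies thus defines a word in $\{\text{left},\text{right}\}^q$, where we count standing still as left. Choose a word $w$ different from all of them. For each $m\le q$, wire the exits on side $w_m$ to $y_{m+1}$ and the exits on the other side to $\bot$.

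The states $y_{q+1}$ and $\bot$ are $t$-settled. Apply Lemma 4 in reverse topological order to all the new gadget's states outside the last barrier. They are all $t$-settled, and their actions in round $t+1$ are determined.

No policy of round $t+1$ reaches $y_{q+1}$ from $y_1$, since doing so requires following $w$. Its trajectory therefore visits only those states and $\bot$. Hence $y_1$ is $(t+1)$-settled. The counts satisfy $N_{t+1}=(2q+1)N_t+q$ and $L_{t+1}=(q+1)L_t+q$, which completes the induction.

Let $R=\lfloor\log_{q+1}(H/2)\rfloor-1$. Then $L_R\le H$ and $N_R+2\le3H^2/8+2\le n$. Build an $R$-barrier and wire its exits to $z$. Make $z$ and all unused states absorbing.

At the entrance, the optimal target value is at least $\gamma^HH\ge H/4$. Every policy of rounds $0,\dots,R$ has target value 0 there. At least $R+1$ rounds are needed, and $q+1\le2+\log_2D$. ∎

*Proof of Corollary 1.* For fixed $\varepsilon$ and large $H$, we have $1+5HJ/\varepsilon\le H^2\le n$. Theorem 1 then uses at most $n^{2k}$ tasks, so for $D\ge n^4$ we may take $k=\lfloor\ln D/(2\ln n)\rfloor$. Together with Theorem 3, this gives

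$$\left\lfloor\frac{\ln(H/2)}{\ln(2+\log_2D)}\right\rfloor\le R^*\le\frac{\ln(H\ln(5/\varepsilon))}{\ln k}+3.$$

Also $R^*\ge1$, because the initial policy earns nothing. If $\ln D\ge\ln^2n$, then $\ln k=\Theta(\ln\ln D)$. Under the two additional conditions, $\ln k=(1-o(1))\ln\ln D$ and the additive constants are negligible. ∎

### A.4 The stochastic lower bound

**Theorem 4 (restated).** *With fewer than $L=\lfloor(\Delta-1)/8\rfloor-1$ rounds, an evaluation algorithm can be made to lose $H/4$ on an MDP with recovery time at most $\Delta$.*

*Proof.* Put $\eta=\tau/(10H^2)$ and $W=\lceil\eta^{-2}\ln(8D^2H^2)\rceil$.

*The MDP.* The states are a hub $o$, a goal $z$, and a pool of $(L+1)W$ states. Partition the pool uniformly at random into blocks $X_0,\dots,X_L$ of size $W$, and put $X_{L+1}=\{z\}$.

The ordinary actions are indexed by the states. At the hub, action $y$ leads to $y$ with probability $1/(\Delta-1)$ and otherwise stays at the hub. Everywhere else, action $o$ leads to the hub. Hence $d(x,y)\le\Delta$ for all $x,y$.

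Call the remaining ordinary actions outside the hub *moves*. Each such state has at least $1/\eta$ moves, which behave as follows.

- Each $s\in X_h$ with $1\le h\le L$ has an independent uniform secret move $b(s)$, which leads to a uniform state of $X_{h+1}$.
- Every other move in the pool leads to a uniform state of $X_0$.
- A move at $z$ stays at $z$ with probability $1-1/L$, and otherwise leads to a uniform state of $X_1$.

The target pays 1 for moves at $z$ and nothing otherwise.

*The answers.* Let $\mathcal F_m$ record the blocks $X_m,\dots,X_L$ and their secret moves, with $\mathcal F_{L+1}$ recording nothing. Put $Y_m=X_0\cup\dots\cup X_{m-1}$.

For $m\ge2$, define $p_m$ by modifying $p$ in two ways. Send every move from $Y_m$ to a uniform state of $Y_m$. In all other moves, replace the uniform distributions on $X_0$ and $X_1$ by the uniform distribution on $Y_m$. Then $p_m$ is determined by $\mathcal F_m$.

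We may assume that the algorithm uses exactly $L-1$ rounds. In round $t$, answer with the exact values under $p_m$, where $m=L+1-t$. The queries of that round are then determined by $\mathcal F_{m+1}$. The output is determined by $\mathcal F_2$, and we regard it as one more query, with $m=1$, that receives no answer.

For a query $(\pi,r')$, define three functions from the pool to $[0,1]$. Let $\phi_1(s)$ indicate that $\pi(s)=o$, and let $\phi_2(s)$ indicate that $\pi(s)$ is a move. Let $\phi_3(s)=r'(s,\circ)$ if $\pi(s)=\circ$, and $\phi_3(s)=r'(s,\pi(s))/H$ otherwise. We require the following of every query, with its associated $m$:

1. For $0\le h\le m$, the average of each $\phi_i$ on $X_h$ is within $\eta$ of its average on $Y_{m+1}$.
2. For $1\le h\le m$, we have $\pi(s)=b(s)$ on at most a fraction $2\eta$ of $X_h$.

Given $\mathcal F_{m+1}$, the blocks $X_0,\dots,X_m$ and their secret moves are still uniformly random. There are at most $4D^2H^2$ individual conditions, each failing with probability at most $2e^{-2\eta^2W}$. So some realisation satisfies them all. Fix it.

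*Accuracy.* Let $V$ be the true value function of an answered query, and write $\bar V(X)$ for its average on $X$. At a pool state,

$$V(s)=H\phi_3(s)+\gamma\phi_1(s)V(o)+\gamma\phi_2(s)\bar V(X_0),$$

unless $\pi(s)=b(s)$, in which case the two sides differ by at most $H$. By conditions 1 and 2, all the averages $\bar V(X_h)$ with $h\le m$ lie within $5\eta H$ of one number.

The dynamics $p$ and $p_m$ differ only by exchanging mixtures of the uniform distributions on these blocks. Hence $\|(p-p_m)V\|_\infty\le10\eta H$. If $Q_m$ denotes the answer, the Bellman equations give

$$\|Q-Q_m\|_\infty\le10\eta H+\gamma\|Q-Q_m\|_\infty.$$

Thus $\|Q-Q_m\|_\infty\le10\eta H^2=\tau$, and every answer is valid.

*Loss.* Now let $V$ be the target value of the output policy, and put $v=V(z)$. If the policy does not use a move at $z$, then $v=0$. Suppose that it does.

Leaving the hub takes at least a geometric time $T$ with mean $\Delta-1$, and all reward is collected at $z$. Therefore

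$$V(o)\le v\,\mathrm E\gamma^T\le\frac{vH}{H+\Delta-1}.$$

From $X_0$, the goal can be reached only through the hub. By condition 2, $\bar V(X_1)\le V(o)+2\eta H\le V(o)+1$. The Bellman equation at $z$ gives

$$v\le L+\bar V(X_1)\le L+1+\frac{vH}{H+\Delta-1},$$

so $v\le2H(L+1)/(\Delta-1)\le H/4$.

In contrast, consider the policy that moves at $z$ and takes every secret move. Its value $v'$ at $z$ satisfies

$$v'=1+\gamma(1-1/L)v'+\gamma^{L+1}v'/L.$$

Hence $1/v'=1-\gamma+\gamma(1-\gamma^L)/L\le2/H$. It follows that $V^*(z)\ge H/2$, so the output loses at least $H/4$ at $z$. ∎
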